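\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact Asymptotic Regret of High-Dimensional Linear Stochastic Approximation with an Unknown Normal Drift Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation looks for the zero of a map from noisy evaluations. Its ideal gain is the inverse of the drift matrix, which is rarely known. In the web page change rate estimators of Avrachenkov, Patil, and Thoppe, the drift even depends on the rate being estimated. Typically one knows only a region $K$ of the complex plane that contains the eigenvalues. How much must then be lost, and can momentum reduce the loss?

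We answer this for linear problems with a normal drift matrix and any compact $K \not\ni 0.$ The regret is the sum of the mean squared residuals of the first $n$ queries. We show that the optimal coefficient of $\sigma^2 \log n$ in the regret, where $\sigma^2$ is the total noise variance, is the value $\rho(K)$ of an explicit linear program over subharmonic functions. Horizon-free linear schemes with scalar coefficients come arbitrarily close to it. No such scheme beats it, even in dimension two, and no algorithm at all beats it when the dimension may grow with $n.$ For $\gamma$-contractions the value is $1/(1-\gamma^2),$ attained without momentum. For a Marchenko--Pastur spectrum of ratio $\lambda<1,$ the average-case value is $1/(1-\lambda),$ attained by an explicit momentum recursion.
\end{abstract}

\section{Introduction}
Many online estimators work in the same way. They evaluate a noisy function at the current guess and then correct the guess by a multiple of what they saw. If the mean of the function is $A(x-\theta),$ the best correction at time $k$ multiplies the observation by $A^{-1}/k.$ Since $A$ is unknown, and often too large to estimate, one uses scalar stepsizes instead, perhaps with momentum.

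The difficulty is already present in the work of Avrachenkov, Patil, and Thoppe \cite{APT}. They estimate the change rate $\Delta$ of a web page crawled at rate $p,$ using a Stochastic Approximation (SA) recursion and a variant with heavy-ball momentum (SAM). The slope of their mean function is $p/(\Delta+p),$ so tuning the stepsize requires the answer. Their experiments show that momentum helps when this slope is small, and they close by asking for the ideal stepsize and momentum sequences.

The same question arises in least squares, where the eigenvalues of $A$ fill an interval, in fixed point problems, where they fill a disc, and in games, where they may be purely imaginary. Without noise it has a classical answer. If the spectrum lies in a compact set $K,$ the best linear rate of convergence is $e^{-G_K(0)},$ where $G_K$ is the Green's function of $K$ with pole at infinity \cite{ENV,DTT}. With noise, the published results we know of concern particular recursions, or estimate $A$ in a fixed dimension, or judge only a separately averaged output. We review them in Section~\ref{s:lit}.

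We give the noisy counterpart of the classical answer for normal $A.$ As in \cite{LR}, every query is charged for its error. The optimal total charge is $\rho(K)$ times what one would pay with $A$ known, for an explicit quantity $\rho(K).$ This holds among all linear schemes, and among all algorithms when the dimension is large compared with the horizon. The noiseless rate gives a lower bound on $\rho(K)$ but does not determine it.

Both halves of the proof rest on one observation. Any linear scheme has an associated polynomial. The points at which this polynomial takes a given value are, after a M\"obius map, the eigenvalues of a rank-one perturbation of the matrix that maps noise to residuals. The regret is essentially the squared Frobenius norm of that matrix. Schur's inequality therefore bounds the regret from below, and the bound is attained by making the perturbed matrix normal.

Section~\ref{s:setup} gives the model and summarizes the results. Section~\ref{s:analysis} contains the optimal scheme and the lower bounds. We evaluate $\rho$ in Section~\ref{s:values}, return to page change rates in Section~\ref{s:crawl}, and list open questions in Section~\ref{s:end}.

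\section{Setup, Goal, and Key Contributions}
\label{s:setup}

\noindent\textbf{Setup}: Fix a nonempty compact set $K \subset \C\setminus\{0\}$ that is closed under conjugation. An instance consists of a real normal $d\times d$ matrix $A$ with spectrum in $K,$ a vector $\theta\in\Real^d,$ and a noise sequence. At time $k\ge1$ the algorithm picks $x_k$ and observes
\[
g_k = A(x_k-\theta)+\xi_k .
\]
Let $\cF_k$ be the history up to and including the choice of $x_k.$ We assume that, for some matrix $\Sigma\succeq0$ and constant $L\ge0,$
\begin{equation}
\label{e:noise}
\E[\xi_k|\cF_k]=0, \qquad \E[\xi_k\xi_k^\top|\cF_k]\preceq(1+L\|x_k-\theta\|)^2\,\Sigma .
\end{equation}
Put $\sigma^2=\tr\Sigma.$ The regret is
\[
\Reg_n=\sum_{k=1}^n\E\|A(x_k-\theta)\|^2 .
\]
If $A$ is known and the noise is IID with covariance $\Sigma,$ the rule $x_{k+1}=x_k-A^{-1}g_k/k$ has $\Reg_n\sim\sigma^2\log n.$

A \emph{linear scheme} is a rule $x_k=-\sum_{j<k}W_{kj}g_j$ with deterministic real scalars $W_{kj}.$ When started from zero, the Robbins--Monro, heavy-ball, Nesterov, and extragradient methods are linear schemes, for any deterministic schedules of stepsizes, momenta, restarts, and batch sizes. To cover adaptive, nonlinear, and randomized algorithms too, let
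\[
\Reg_n^*(K)=\sup_{d}\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \Reg_n .
\]
Here the algorithm knows $K,$ $d,$ and $n,$ and the instances have IID Gaussian noise, $\sigma^2\le1,$ and $\|A\theta\|^2\le2.$ \\[-1ex]

\noindent\textbf{Goal}: Find the best coefficient of $\sigma^2\log n$ that can be guaranteed from $K$ alone, and schemes that achieve it. \\[-1ex]

\noindent\textbf{Key Contributions}: Let $\cU$ be the convex set of subharmonic functions $U:\C\to[0,\infty)$ with $U(0)\ge1.$ Writing $d^2t$ for area measure, define
\begin{equation}
\label{e:rho}
J_a(U)=\frac1\pi\int_\C\frac{|a|^2\,U(t)}{|t-a|^4}\,d^2t,
\qquad
\rho(K)=\inf_{U\in\cU}\ \sup_{a\in K}J_a(U).
\end{equation}
For a probability measure $\mu$ on $K,$ also let $\rho(\mu)=\inf_{U\in\cU}\int J_a(U)\,\mu(da).$ We prove the following.
\begin{enumerate}
\item For each $R>\rho(K),$ one linear scheme has $\limsup_n\Reg_n/\log n\le R\sigma^2$ on all instances (Theorem~\ref{t:upper}).
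\item For $R<\rho(K),$ no linear scheme does so, even for $d=2$ (Theorem~\ref{t:linear}).
\item $\Reg_n^*(K)/\log n\to\rho(K)$ (Theorem~\ref{t:all}).
\end{enumerate}
The table lists values of $\rho(K)$ derived in Section~\ref{s:values}. Its last column is the worst-case coefficient of the Robbins--Monro rule with the best gain of the form $c/k.$ It comes from the classical variance factor $c^2|a|^2/(2c\Re a-1),$ valid for $2c\Re a>1$ (see \cite{HL} for real $a$).
\begin{center}
\begin{tabular}{llll}
\hline
Problem & $K$ & $\rho(K)$ & Gain $c/k$\\
\hline
Contraction & $|a-1|\le\gamma$ & $1/(1-\gamma^2)$ & $1/(1-\gamma^2)$\\
Quadratic minimization & $[1,\kappa]$ & $\Theta(\sqrt\kappa)$ & $(\kappa+1)^2/(4\kappa)$\\
Strongly monotone & $\Re a\ge1,\ |a|\le\kappa$ & $\Theta(\kappa)$ & $\kappa^2$\\
Bilinear game & $\pm i[1,\kappa]$ & $\Theta(\kappa)$ & $\infty$\\
\hline
\end{tabular}
\end{center}

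\section{Analysis of the Optimal Regret}
\label{s:analysis}

\subsection{Linear Schemes and the Functional $J_a$}
For a real strictly lower triangular matrix $W,$ let
\[
S_a=(I+aW)^{-1},\qquad T_a=I-S_a=aWS_a .
\]
The entries of these matrices are real polynomials in $a,$ and a subscript $A$ means that they are evaluated at the matrix $A.$ Solving the recursion of a linear scheme gives
\begin{equation}
\label{e:res}
A(x_k-\theta)=-(S_A\one)_k\,A\theta-\sum_{j<k}(T_A)_{kj}\,\xi_j ,
\end{equation}
where $\one$ is the all-ones vector. So $S_a\one$ carries the bias and $T_a$ the noise.

The substitution $w=a/(a-t)$ turns \eqref{e:rho} into
\begin{equation}
\label{e:w}
J_a(U)=\frac1\pi\int_\C U(a-a/w)\,d^2w .
\end{equation}
We use two consequences of this formula.

\begin{lemma}
\label{l:compact}
If $U\ge0$ is subharmonic and $J_a(U)<\infty,$ then
\begin{equation}
\label{e:obstacle}
U(t)\le J_a(U)\,|1-t/a|^2,\qquad t\in\C .
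\end{equation}
Further, suppose that $U_n\in\cU,$ $a_n\in K,$ and $J_{a_n}(U_n)$ is bounded. Then there is a $U\in\cU$ such that, along one subsequence, $J_a(U)\le\liminf_n J_a(U_n)$ for all $a\in K.$
\end{lemma}
\begin{proof}
The integrand in \eqref{e:w} is subharmonic on $\C\setminus\{0\}.$ For $t\neq a,$ the sub-mean inequality on the disc with centre $w=a/(a-t)$ and radius $|w|$ gives \eqref{e:obstacle}. Averaging over small circles around $a$ extends it to $t=a.$

By \eqref{e:obstacle}, the $U_n$ are locally uniformly bounded. By Theorem~\ref{t:compact} in the appendix, a subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic $U.$ The value of $U$ at a point is the limit of its averages over small discs, so $U\ge0$ and $U(0)\ge1.$ Fatou's lemma gives the last claim.
\end{proof}

\begin{lemma}
\label{l:cartan}
Let $q$ be a polynomial and let $a\ne0$ satisfy $|q(a)|<1.$ Then, counting roots with multiplicity,
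\[
2J_a(\log^+|q|)=\frac1{2\pi}\int_0^{2\pi}\sum_{t:\,q(t)=e^{i\phi}}\Big|\frac a{a-t}\Big|^2d\phi .
\]
\end{lemma}
\begin{proof}
Let $w_i(\phi)$ be the images of these roots under $t\mapsto w=a/(a-t).$ They are bounded uniformly in $\phi,$ and
\[
\frac{q(t)-e^{i\phi}}{q(a)-e^{i\phi}}=\prod_i\Big(1-\frac{w_i(\phi)}w\Big).
\]
The average of $\log|z-e^{i\phi}|$ over $\phi$ is $\log^+|z|.$ Hence $\log^+|q(t)|$ is the average over $\phi$ of $\sum_i\log|1-w_i(\phi)/w|.$ For the same reason, if $s\ge|w_i|,$ then
\[
\int_{|w|<s}\log|1-w_i/w|\,d^2w=\int_{|w|<s}\log^+|w_i/w|\,d^2w=\frac\pi2|w_i|^2 .
\]
Insert this into \eqref{e:w} and let $s\to\infty.$
\end{proof}

\subsection{The Lemniscate Scheme}
We pass from a subharmonic function to a polynomial, then to a matrix, and finally to an algorithm.

\begin{lemma}
\label{l:poly}
For each $R>\rho(K)$ there is a real polynomial $q$ such that $|q|<1$ on $K,$ $|q(0)|>1,$ $q'$ has no zero on the lemniscate $\{|q|=1\},$ and
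\[
\sup_{a\in K}J_a(\log^+|q|)<R\log|q(0)| .
\]
\end{lemma}
\begin{proof}
Pick $U\in\cU$ and $R'$ with $\sup_KJ_a(U)<R'<R.$ Averaging $U(t)$ with $U(\bar t),$ we may assume that $U$ is symmetric under conjugation.

We first arrange logarithmic growth. Let $r\ge2\max_K|a|$ and $M_r=\max_{|t|\le2r}U,$ and put $h(t)=(M_r+1)\log_2(|t|/r).$ Let $U^r=\max\{U,h\}$ on $|t|\le2r$ and $U^r=h$ elsewhere. This function is subharmonic, since it equals $h$ near $|t|=2r.$ It equals $U$ on $|t|\le r,$ and for $a\in K,$
\begin{equation}
\label{e:trunc}
J_a(U^r)\le J_a\big(U\,\mathsf 1_{\{|t|\le2r\}}\big)+O\big((M_r+1)|a|^2/r^2\big).
\end{equation}
The maximum $M_r$ is attained on $|t|=2r,$ so the sub-mean inequality gives $M_r\le 81r^2\int_{|t|>r}U|t|^{-4}d^2t=o(r^2).$ Thus, for large $r,$ we can replace $U$ by $U^r$ and keep $\sup_KJ_a(U)<R'.$

For $m\ge1,$ Theorem~\ref{t:OT} in the appendix gives an entire function $f$ with
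\[
f(0)=e^{mU(0)},\qquad\int_\C|f|^2e^{-2mU}(1+|t|^2)^{-2}d^2t\le C_0 .
\]
As $U$ grows logarithmically, $f$ is a polynomial. Averaging $f(t)$ with $\overline{f(\bar t)}$ makes it real and preserves both properties.

Fix $\epsilon>0$ with $R'<(1-\epsilon)R,$ and let $q=e^{-m\epsilon}f.$ By \eqref{e:obstacle}, there is an $s>0$ such that $U\le\epsilon/2$ within distance $2s$ of $K.$ The sub-mean inequality for $|f|^2$ then gives $|q|=O(e^{-m\epsilon/2})$ within distance $s$ of $K.$ So $|q|<1$ there for large $m.$ Everywhere else, the kernel in \eqref{e:rho} is $O((1+|t|^2)^{-2})$ uniformly in $a\in K,$ and $\log^+|q|\le mU+|f|^2e^{-2mU}.$ Consequently,
\[
\sup_K J_a(\log^+|q|)\le mR'+O(1),\qquad\log|q(0)|\ge m(1-\epsilon).
\]
Take $m$ large. Finally, multiply $q$ by a constant slightly below $1$ so that none of its finitely many critical values has modulus $1.$
\end{proof}

\begin{lemma}
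\label{l:block}
Let $R>\rho(K)$ and $\epsilon>0.$ There are a real strictly lower triangular $N\times N$ matrix $W,$ positive integers $b_1,\dots,b_N,$ and an integer $G\ge2$ such that, with $v=(\sqrt{b_1},\dots,\sqrt{b_N})^\top,$
\[
\|T_a\|_F^2\le R\log G\quad\text{and}\quad G\|S_av\|^2\le\epsilon\|v\|^2\qquad\text{for all }a\in K .
\]
\end{lemma}
\begin{proof}
Take $q$ from Lemma~\ref{l:poly} and a large integer $\ell.$ All estimates below are uniform in $a\in K.$ The polynomial $Q=q^\ell-1$ has $N=\ell\deg q$ simple roots $t_1,\dots,t_N.$ They are closed under conjugation and lie on the lemniscate, a compact set that avoids $K$ and $0.$ Give the polynomials of degree less than $N$ the norm $\|f\|^2=\sum_i|f(t_i)|^2,$ and define
\[
(Wf)(t)=-\frac{f(t)-f(0)}t .
\]
The orthonormal polynomials are real. Listed by decreasing degree, they form a basis in which $W$ is real and strictly lower triangular. Checking on monomials shows that
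\begin{equation}
\label{e:TS}
(T_af)(t)=\frac{a\,(f(t)-f(a))}{a-t},\qquad(S_af)(t)=\frac{tf(t)-af(a)}{t-a}.
\end{equation}

In the orthonormal coordinates $f(t_1),\dots,f(t_N),$ the map $T_a$ is therefore $\operatorname{diag}(a/(a-t_i))$ plus a matrix of rank one. By Lagrange interpolation,
\[
f(a)=\sum_i\frac{Q(a)}{(a-t_i)Q'(t_i)}f(t_i).
\]
Here $|Q(a)|\le2$ and $|Q'(t_i)|=\ell|q'(t_i)|,$ so the functional $f\mapsto f(a)$ has norm $O(\ell^{-1/2}).$ The vector $(a/(a-t_i))_i$ has norm $O(\ell^{1/2}).$ Hence the rank-one part has norm $O(1),$ and
\[
\|T_a\|_F^2=\sum_{j=1}^{\ell}\ \sum_{t:\,q(t)=e^{2\pi ij/\ell}}\Big|\frac a{a-t}\Big|^2+O(\sqrt\ell)=2\ell\,J_a(\log^+|q|)+o(\ell).
\]
The last step treats the outer sum as a Riemann sum for the integral in Lemma~\ref{l:cartan}, whose integrand is jointly continuous in $(a,\phi).$

Next, let $v$ be the real polynomial $(1-Q(t)/Q(0))/t.$ Then $v(t_i)=1/t_i,$ and \eqref{e:TS} gives
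\[
(S_av)(t_i)=\frac{Q(a)}{Q(0)(t_i-a)} .
\]
So $\|S_av\|\le C|q(0)|^{-\ell}\|v\|,$ with $C$ independent of $\ell.$ Put $G=\lfloor\epsilon|q(0)|^{2\ell}/(2C^2)\rfloor.$ Since $\log G=2\ell\log|q(0)|-O(1),$ both inequalities hold for large $\ell,$ the second with $\epsilon/2$ in place of $\epsilon.$

Fix such an $\ell.$ Change the signs of the basis vectors so that $v$ has nonnegative coordinates. A small perturbation makes these positive with rational squares, and a rescaling makes the squares integers.
\end{proof}

The \emph{lemniscate scheme} runs in epochs $e=0,1,\dots,$ each with $N$ rounds and a base point $y_e,$ starting from $y_0=0.$ In round $k$ it queries one point $x_{e,k}$ exactly $b_kG^e$ times and records the mean observation $\bar g_{e,k}.$ Its update rules are
\begin{equation}
\label{e:scheme}
x_{e,k}=y_e-\sum_{j<k}W_{kj}\sqrt{b_j/b_k}\;\bar g_{e,j},\qquad y_{e+1}=\frac{\sum_kb_kx_{e,k}}{\sum_kb_k}.
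\end{equation}
This is a linear scheme. It stores $O(N)$ vectors and uses neither the horizon nor the dimension.

\begin{theorem}
\label{t:upper}
For each $R>\rho(K)$ there is a lemniscate scheme such that, on every instance, its queries converge to $\theta$ in mean square and
\[
\limsup_{n\to\infty}\frac{\Reg_n}{\log n}\le R\sigma^2 .
\]
If $L=0,$ then $\Reg_n\le R\sigma^2\log n+C(\sigma^2+\|A\theta\|^2)$ for all $n,$ where $C$ depends only on $K$ and $R.$
\end{theorem}
\begin{proof}
Choose $R'>\rho(K)$ and $\epsilon\in(0,1)$ with $R'(1+\epsilon)/(1-\epsilon)\le R,$ and apply Lemma~\ref{l:block} to $R'$ and $\epsilon.$ Since $A$ is normal, any finite family of polynomials satisfies
\begin{equation}
\label{e:spectral}
\sum_i\|f_i(A)y\|^2\le\|y\|^2\max_{a\in K}\sum_i|f_i(a)|^2 .
\end{equation}

Fix an epoch $e.$ Let $Y_k=\sqrt{b_kG^e}\,A(x_{e,k}-\theta),$ and let $Z_k$ be $\sqrt{b_kG^e}$ times the mean noise of round $k.$ The regret of the epoch is $c_e=\sum_k\E\|Y_k\|^2,$ which is finite by \eqref{e:noise} and induction. As in \eqref{e:res},
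\[
Y_k=G^{e/2}(S_Av)_k\,A(y_e-\theta)-\sum_{j<k}(T_A)_{kj}Z_j ,
\]
and the terms on the right are orthogonal in $L^2.$

For $e\geq1,$ convexity gives $\E\|A(y_e-\theta)\|^2\le c_{e-1}/(G^{e-1}\|v\|^2).$ Also, $\E\|x_{e,j}-\theta\|^2\le\|A^{-1}\|^2G^{-e}c_e,$ so \eqref{e:noise} yields $\E Z_jZ_j^\top\preceq(1+\epsilon+C'G^{-e}c_e)\Sigma$ with $C'=(1+1/\epsilon)L^2\|A^{-1}\|^2.$ Apply \eqref{e:spectral} to $A(y_e-\theta)$ and to the eigenvectors of $\Sigma.$ Lemma~\ref{l:block} then gives
\[
c_e\le\epsilon c_{e-1}+\big(1+\epsilon+C'G^{-e}c_e\big)\,\sigma^2R'\log G .
\]
It follows that $\limsup_ec_e\le R\sigma^2\log G.$ In particular, the queries converge in mean square. At most $\log n/\log G+2$ epochs begin by time $n,$ which gives the limit bound. If $L=0,$ then $C'=0$ and $c_0\le\epsilon\|v\|^2\|A\theta\|^2+\sigma^2R'\log G.$ Summing the recursion gives the last claim.
\end{proof}

\begin{remark}
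Normality enters only through \eqref{e:spectral}. If $A$ is any real matrix whose numerical range lies in $K,$ then \eqref{e:spectral} holds with the extra factor $(1+\sqrt2)^2,$ because the numerical range is a complete $(1+\sqrt2)$-spectral set \cite{CP}. For such matrices the same proof works for every $R>(1+\sqrt2)^2\rho(K).$
\end{remark}

\subsection{Lower Bound for Linear Schemes}
We now go in the other direction and extract a subharmonic function from a scheme.

\begin{lemma}
\label{l:schur}
There is a sequence $\epsilon_n\to0$ with the following property. For all large $n$ and every real strictly lower triangular $n\times n$ matrix $W,$ some $U\in\cU$ satisfies
\[
J_a(U)\le(1+\epsilon_n)\frac{\|T_a\|_F^2}{\log n}\qquad\text{for all }a\ne0\text{ with }\|S_a\one\|\le\log n .
\]
\end{lemma}
\begin{proof}
Let $u=\one/\sqrt n$ and $P(t)=u^\top S_t\one/\log^2n.$ Then $P(0)=\sqrt n/\log^2n,$ and for large $n$ the function
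\[
U=\frac{\log^+(|P|/2)}{\log(P(0)/2)}
\]
belongs to $\cU.$ Fix $a$ as in the statement. Put $y=S_a\one/\log^2n$ and $q=P-P(a).$ We have $|P(a)|\le\|y\|\le1/\log n\le 1,$ and hence $\log^+(|P|/2)\le\log^+|q|.$

With $w=a/(a-t),$ we have $I+tW=(I+aW)(I-T_a/w).$ Therefore $q(t)=u^\top T_a(wI-T_a)^{-1}y.$ Since $T_a$ is nilpotent, the formula for the determinant of a rank-one update gives
\[
\det\big(wI-(I+e^{-i\phi}yu^\top)T_a\big)=w^n\big(1-e^{-i\phi}q(t)\big).
\]
So the numbers $a/(a-t),$ for $t$ a root of $q=e^{i\phi},$ are the nonzero eigenvalues of $(I+e^{-i\phi}yu^\top)T_a,$ with multiplicity. By Schur's inequality, the squared moduli of the eigenvalues sum to at most the squared Frobenius norm, which is at most $(1+\|y\|)^2\|T_a\|_F^2.$ Lemma~\ref{l:cartan} now gives
\[
J_a(U)\le\frac{(1+1/\log n)^2\,\|T_a\|_F^2}{2\log\big(\sqrt n/(2\log^2n)\big)} . \qedhere
\]
\end{proof}

\begin{theorem}
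\label{t:linear}
For every linear scheme and every $R<\rho(K),$ there is an instance with $d=2,$ IID Gaussian noise, and $\sigma=\|A\theta\|=1,$ on which $\limsup_n\Reg_n/\log n>R.$
\end{theorem}
\begin{proof}
For $a\in K,$ let $A$ be multiplication by $a$ on $\C=\Real^2.$ By \eqref{e:res}, $\Reg_n=\|S_a\one\|^2+\|T_a\|_F^2,$ where the matrices are those of the first $n$ steps. Suppose that $\limsup_n\Reg_n/\log n\le R$ for each $a.$ Then the functions $U_n$ from Lemma~\ref{l:schur} satisfy $\limsup_nJ_a(U_n)\le R$ for each $a.$ Lemma~\ref{l:compact} gives $\rho(K)\le R,$ a contradiction.
\end{proof}

\subsection{Lower Bound for Arbitrary Algorithms}
Let $\mu$ be a conjugation-symmetric probability measure on $K.$ For even $d,$ choose real normal matrices $A_d$ with spectra in the support of $\mu$ and with empirical spectral laws converging weakly to $\mu.$ Block diagonal matrices with $2\times2$ blocks will do. In the \emph{$\mu$-ensemble}, $A=OA_dO^\top$ for a uniformly random orthogonal $O.$ The vectors $\xi_0:=A\theta,\xi_1,\xi_2,\dots$ are IID $\mathcal N(0,I/d)$ and independent of $O.$ Write $\overline{\Reg}_{n,d}$ for the regret averaged over this ensemble.

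\begin{theorem}
\label{t:all}
\begin{enumerate}
\item Any algorithms, which may depend on $\mu,$ $n,$ and $d,$ satisfy
\[
\liminf_{n\to\infty}\ \liminf_{d\to\infty}\ \overline{\Reg}_{n,d}/\log n\ \ge\ \rho(\mu).
\]
\item $\displaystyle\lim_{n\to\infty}\Reg_n^*(K)/\log n=\rho(K)=\sup_\mu\rho(\mu),$ where the value $\infty$ is allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda_n=\inf_W\int(\|S_a\one\|^2+\|T_a\|_F^2)\,\mu(da),$ the infimum being over real strictly lower triangular $n\times n$ matrices.

\emph{Step 1: $\liminf_n\Lambda_n/\log n\ge\rho(\mu).$} Suppose that, along a sequence of $n,$ some $W$ makes the integral at most $R\log n.$ Let $U_n$ be given by Lemma~\ref{l:schur}. The set of $a$ with $\|S_a\one\|>\log n$ has measure at most $R/\log n.$ Thin the sequence so that these bounds are summable. The integrand is at most $R\log n$ at some $a_n\in K,$ so Lemma~\ref{l:compact} applies. It gives a $U\in\cU$ and a subsequence with $J_a(U)\le\liminf_n\|T_a\|_F^2/\log n$ for $\mu$-almost every $a.$ By Fatou's lemma, $\rho(\mu)\le R.$

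\emph{Step 2: reduction to $\Lambda_n.$} Fix $n,$ and condition on the algorithm's own randomness. Define unit vectors $r_k$ and subspaces $E_k=\operatorname{span}\{r_j,g_j:j<k\}$ recursively, choosing $r_k\perp E_k$ measurably so that $x_k\in E_k+\Real r_k.$ Then
\[
x_k=-\sum_{j<k}W_{kj}g_j+\sum_{j\le k}B_{kj}r_j
\]
for some random real coefficients. Solving this as in \eqref{e:res},
\begin{equation}
\label{e:general}
Ax_k-\xi_0=-(S_A\one)_k\xi_0-\sum_{j<k}(T_A)_{kj}\xi_j+\sum_{j\le k}f_{kj}(A)r_j ,
\end{equation}
where the $f_{kj}$ are random real polynomials of degree at most $n.$

View such polynomials as functions on the support of $\mu,$ and let $\{p_i\}$ be a real basis for them that is orthonormal in $L^2(\mu).$ We claim that the Gram matrix of the vectors
\[
p_i(A)u,\qquad u\in\{\xi_0,\dots,\xi_n,r_1,\dots,r_n\},
\]
tends to the identity in probability as $d\to\infty,$ uniformly over algorithms. Its entries are $u^\top Hu'$ with $H=p_i(A)^\top p_j(A).$ Here $\|H\|=O(1)$ and $\tr H/d\to\delta_{ij}.$ When $u$ and $u'$ are both among the $\xi$'s, the entry has mean $\mathsf 1_{\{u=u'\}}\tr H/d$ and variance $O(1/d).$

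For the other entries we use symmetry. Given $g_1,\dots,g_{k-1},$ the law of $(A,\xi_0,\dots,\xi_n)$ is invariant under all orthogonal changes of coordinates that fix $E_k$ pointwise. This is clear for $k=1.$ If it holds for $k,$ then $g_k=Ax_k-\xi_0+\xi_k$ is equivariant under the maps that also fix $r_k.$ Conditioning on $g_k$ thus preserves invariance under those that fix $g_k$ as well, which is the statement for $k+1.$

Now take $u=r_k,$ and let $u'$ be some $\xi_j$ or some $r_j$ with $j\le k.$ By the invariance, the law of $u^\top Hu'$ is unchanged if $r_k$ is replaced by a conditionally independent uniform unit vector in $E_k^\perp.$ This space has dimension at least $d-2n.$ So the entry has second moment $O(1/d)$ if $u'\ne r_k.$ If $u'=r_k,$ it has mean $\tr H/d+O(1/d)$ and variance $O(1/d).$ This proves the claim.

Expand \eqref{e:general} in the basis $\{p_i\}.$ Whenever the Gram matrix is at least $(1-\epsilon)I,$
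\[
\sum_{k\le n}\|Ax_k-\xi_0\|^2\ge(1-\epsilon)\int\big(\|S_a\one\|^2+\|T_a\|_F^2\big)\mu(da)\ge(1-\epsilon)\Lambda_n ,
\]
whatever the value of the random matrix $W.$ Together with Step 1, this proves Statement 1. Since $\|\xi_0\|^2\le2$ with probability tending to one, it also gives $\Reg_n^*(K)\ge\Lambda_n.$

\emph{Step 3: $\sup_\mu\rho(\mu)=\rho(K).$} Clearly $\rho(\mu)\le\rho(K).$ Let $0<R<\rho(K),$ and let $a_1,a_2,\dots$ be dense in $K.$ Suppose that for each $m$ some $U_m\in\cU$ has $\max_{i\le m}J_{a_i}(U_m)\le R.$ Lemma~\ref{l:compact} then gives a $U\in\cU$ with $J_{a_i}(U)\le R$ for all $i.$ By Fatou's lemma, $J_a(U)$ is lower semicontinuous in $a,$ so $\rho(K)\le R.$ This is a contradiction.

Hence, for some $m,$ the convex set of vectors in $\Real^m$ that dominate $(J_{a_i}(U))_{i\le m}$ for some $U\in\cU$ is disjoint from $(-\infty,R]^m.$ Separating these sets gives a probability vector $\nu$ with $\sum_i\nu_iJ_{a_i}(U)\ge R$ whenever all the $J_{a_i}(U)$ are finite. Mix $\nu$ with weight $\epsilon$ of the uniform vector, and then symmetrize under conjugation. The resulting $\mu$ has $\rho(\mu)\ge(1-\epsilon)R.$

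Steps 1--3 give $\liminf_n\Reg_n^*(K)/\log n\ge\rho(K).$ The last claim of Theorem~\ref{t:upper} gives the matching upper bound.
\end{proof}

\subsection{Comparison with the Literature}
\label{s:lit}
Hodges and Lehmann \cite{HL} computed the loss from a mistuned gain $c/k.$ Lai and Robbins \cite{LR} showed that estimating a scalar slope removes this loss from the cumulative error, and Wei \cite{Wei} estimated the drift in fixed dimension. This is why Theorem~\ref{t:all} lets $d$ grow before $n.$ Iterate averaging \cite{PJ} gives an efficient output without estimating $A,$ but it relies on large stepsizes, so its queries do not have logarithmic regret.

The closest lower bound is that of Ge, Kakade, Kidambi, and Netrapalli \cite{Ge}. For least squares, they show that stochastic gradient descent with any schedule must infinitely often query points that are worse than the statistical limit by a factor of order $\kappa/\log\kappa.$ Our bounds cover all methods and complex spectra, and have the exact constant.

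Ganesh, Deb, Thoppe, and Budhiraja \cite{Ganesh} show that constant-parameter momentum does not improve the order of the sample complexity when the spectrum is real and positive. There is no conflict with the gain from $\kappa$ to $\sqrt\kappa$ in our table. Their bounds are governed by the smallest eigenvalue, whereas the residual compares each direction with its own statistical limit. Suvorikova et al.\ \cite{Suv} study how momentum shortens the transient of the averaged output.

In the noiseless case, Azizian et al.\ \cite{Azizian} analyze acceleration in games through the shape of the spectrum, and Pedregosa and Scieur \cite{PS} find the average-case optimal method for Marchenko--Pastur spectra. Section~\ref{s:values} gives noisy analogues of both.

Several of our tools are borrowed. Lemma~\ref{l:cartan} is a form of Cartan's identity from Nevanlinna theory, and Lemma~\ref{l:schur} is an integrated relative of Carleman's resolvent inequality. The approximation in Lemma~\ref{l:poly} follows Demailly \cite{Demailly}. Geometrically growing batches are standard \cite{FS}. The reduction to linear methods in high dimension goes back to Nemirovsky \cite{Nem}, and random rotations are used for this purpose in \cite{Chewi}.

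\section{Evaluating the Optimal Regret}
\label{s:values}
Definition \eqref{e:rho} makes sense for any compact $K\not\ni0.$ It is monotone in $K,$ and $\rho(cK)=\rho(K)$ for all $c\in\C\setminus\{0\}.$ Taking $t=0$ in \eqref{e:obstacle} shows that $\rho(K)\ge1.$ In the lower bounds for $\rho(K)$ below, $U$ is any element of $\cU$ for which $J:=\sup_KJ_a(U)$ is finite.

\subsection{Relation to the Noiseless Problem}
\begin{proposition}
\label{p:green}
\begin{enumerate}
\item $\rho(K)<\infty$ if and only if $0$ lies in the unbounded component of $\C\setminus K.$
\item In that case, if $K$ has positive capacity, then $\rho(K)\ge1/(13\,G_K(0)).$
\item If $K$ consists of the $m$-th roots of unity, then $\rho(K)\ge m^2/\pi^2.$
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{e:obstacle}, $U$ tends to $0$ at every point of $K.$ If $0$ lies in a bounded component, the maximum principle contradicts $U(0)\ge1.$ Otherwise, Runge's theorem gives a polynomial with $\max_K|q|<1<|q(0)|.$ The function $\log^+|q|/\log|q(0)|$ then has bounded $J_a$ on $K.$

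For Statement 2, let $r=2\max_K|a|.$ On the circle $|t|=r$ we have $U\le9J$ by \eqref{e:obstacle}, while $G_K\ge\log2$ by comparison with a disc. The maximum principle gives $1\le U(0)\le9J\,G_K(0)/\log2.$

For Statement 3, \eqref{e:obstacle} gives $U\le J\pi^2/m^2$ on the unit circle, and hence at $0.$
\end{proof}

Thus logarithmic regret does not require the spectrum to lie in a half-plane. Statement 3 shows that noise can be far more costly than the noiseless theory suggests. There $A^{-1}=A^{m-1},$ so $m$ noiseless observations determine $\theta$ exactly.

\subsection{Contractions: Momentum Cannot Help}
\begin{theorem}
\label{t:disc}
If $K=\{|a-1|\le\gamma\}$ with $0<\gamma<1,$ then $\rho(K)=R:=1/(1-\gamma^2).$

Moreover, let $g_k=h(x_k)+\xi_k,$ where $x\mapsto x-h(x)$ is any Euclidean $\gamma$-contraction, linear or not, and \eqref{e:noise} holds with $L=0.$ Then the rule $x_{k+1}=x_k-\eta_kg_k$ with $\eta_k=R/(k+2R)$ satisfies $\limsup_n\sum_{k\le n}\E\|h(x_k)\|^2/\log n\le R\sigma^2.$
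\end{theorem}
\begin{proof}
For the lower bound, replace $K$ by the disc $RK.$ It contains $1,$ and its boundary is the circle $|a|^2=R(2\Re a-1).$ For $a$ on this circle, \eqref{e:obstacle} gives
\[
U(1-\bar a)\le J\,\frac{(2\Re a-1)^2}{|a|^2}=\frac JR\,(2\Re a-1).
\]
As functions of $a,$ the left side is subharmonic and the right side is harmonic. So the inequality holds at $a=1,$ and $J\ge R.$

For the upper bound, let $\theta$ be the zero of $h$ and $e_k=x_k-\theta.$ The contraction property gives $2\langle h(x_k),e_k\rangle\ge\|h(x_k)\|^2+\|e_k\|^2/R.$ Expanding $\|e_{k+1}\|^2$ and using $1/\eta_k-1/R=1/\eta_{k-1},$ we get
\[
(1-\eta_k)\,\E\|h(x_k)\|^2\le\frac{\E\|e_k\|^2}{\eta_{k-1}}-\frac{\E\|e_{k+1}\|^2}{\eta_k}+\eta_k\sigma^2 .
\]
Summing over $k$ proves the second claim, since $\eta_k\le1/2$ and $\eta_k\to0.$ A normal $A$ with spectrum in the original $K$ has $\|I-A\|\le\gamma,$ so Theorem~\ref{t:linear} gives $\rho(K)\le R.$
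\end{proof}

\subsection{Marchenko--Pastur Spectra: Momentum Is Exactly Optimal}
For $0<\lambda<1,$ let $a_\pm=(1\pm\sqrt\lambda)^2$ and
\[
\mu_\lambda(da)=\frac{\sqrt{(a_+-a)(a-a_-)}}{2\pi\lambda a}\,da,\qquad a\in[a_-,a_+].
\]
This is the limiting Hessian spectrum of a random least squares problem. Consider the recursion, started from $x_1=m_1=0,$
\begin{equation}
\label{e:MP}
x_{k+1}=x_k-\frac1k\Big[\frac{g_k}{1-\lambda}+\frac{\lambda\,m_k}{(1-\lambda)^2}\Big],\qquad m_{k+1}=m_k+\frac{g_k-m_k}k .
\end{equation}
Its momentum term is the mean of all past observations. Such terms also appear in Bather's algorithm \cite{Schwabe} and in logarithmic-time momentum schedules \cite{Ferbach}.

\begin{theorem}
\label{t:MP}
We have $\rho(\mu_\lambda)=1/(1-\lambda).$ On the $\mu_\lambda$-ensemble, the recursion \eqref{e:MP} attains the bound of Theorem~\ref{t:all}: $\lim_n\lim_d\overline{\Reg}_{n,d}/\log n=1/(1-\lambda).$
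\end{theorem}
\begin{proof}
Let $\nu$ be the semicircle law with centre $c$ and radius $2r.$ For $\omega=c-r(z+1/z)$ with $0<|z|<1,$
\begin{equation}
\label{e:semi}
\int\frac{\nu(ds)}{s-\omega}=\frac zr,\qquad\int\frac{\nu(ds)}{|s-\omega|^2}=\frac{|z|^2}{r^2(1-|z|^2)} .
\end{equation}
The first formula is standard, and the second follows by taking imaginary parts.

\emph{Lower bound.} Under $\omega=1/t$ and $s=1/a,$ the kernel in \eqref{e:rho} becomes $s^2|\omega-s|^{-4}d^2\omega.$ Since $\nabla^2|\omega-s|^{-2}=4|\omega-s|^{-4},$
\[
\int J_a(U)\,\mu_\lambda(da)=\frac1{4\pi}\int U\,\nabla^2\Psi\,d^2\omega,\qquad\Psi(\omega)=\int\frac{s^2\,\mu_\lambda(da)}{|\omega-s|^2}.
\]
In the variable $s,$ the measure $s^2\mu_\lambda$ is $(1-\lambda)^{-3}\nu$ with $c=(1+\lambda)/(1-\lambda)^2$ and $r=\sqrt\lambda/(1-\lambda)^2.$ By \eqref{e:semi},
\[
\Psi=\frac{1-\lambda}\lambda\cdot\frac{|z|^2}{1-|z|^2}.
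\]
The measure $\nabla^2\Psi\,d^2\omega$ is conformally invariant, so in the variable $z$ it is radial. Also, $t=1/\omega$ is an injective holomorphic function of $z$ on $|z|<\sqrt\lambda,$ and it vanishes at $z=0.$ Restricting the integral to this disc and using the sub-mean inequality,
\[
\int J_a(U)\,\mu_\lambda(da)\ge\frac{U(0)}{4\pi}\int_{|z|<\sqrt\lambda}\nabla_z^2\Psi\,d^2z=\frac{U(0)}{1-\lambda}.
\]

\emph{Upper bound.} It suffices to study \eqref{e:MP} on a scalar problem with slope $a$ and unit noise variance, and then to average over $a.$ Put $\alpha=1/(1-\lambda)$ and $\beta=(1+\lambda)/(2(1-\lambda)^2).$ Let $C_k$ be $k$ times the second moment matrix of $(x_k-\theta,m_k).$ Then
\[
C_{k+1}=C_k+\frac{BC_k+C_kB^\top+bb^\top}k+O\Big(\frac{1+\|C_k\|}{k^2}\Big),\quad
B=\begin{bmatrix}\frac12-\alpha a&\frac\alpha2-\beta\\ a&-\frac12\end{bmatrix},\quad b=\begin{bmatrix}-\alpha\\1\end{bmatrix}.
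\]
On $[a_-,a_+],$ we have $\tr B=-\alpha a<0$ and $\det B=a\beta-\frac14>0.$ So $B$ is Hurwitz, and $C_k$ converges, uniformly in $a,$ to the solution of $BC+CB^\top+bb^\top=0.$ Solving this equation gives
\[
a^2C_{11}=\frac{\alpha a}2+\frac\beta{2\alpha}\cdot\frac a{a-1/(4\beta)} .
\]
The measure $a\mu_\lambda(da)$ is the semicircle law with $c=1+\lambda$ and $r=\sqrt\lambda.$ Applying \eqref{e:semi} with $z=2\sqrt\lambda/(1+\lambda)$ shows that the last fraction has mean $2/(1+\lambda)$ under $\mu_\lambda.$ Hence each of the two terms has mean $1/(2(1-\lambda)),$ and \eqref{e:MP} has the stated regret. Theorem~\ref{t:all} then gives $\rho(\mu_\lambda)\le1/(1-\lambda).$
\end{proof}

In terms of $\kappa=a_+/a_-,$ this value is $(\sqrt\kappa+1)^2/(4\sqrt\kappa).$ The value for the disc with diameter $[1,\kappa]$ is $(\kappa+1)^2/(4\kappa).$ The two differ exactly by the replacement of $\kappa$ with $\sqrt\kappa.$

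\subsection{Impact of the Condition Number}
\begin{proposition}
\label{p:orders}
For $\kappa>1,$ up to absolute constants,
\[
\rho([1,\kappa])\asymp\sqrt\kappa,\qquad\rho(\pm i[1,\kappa])\asymp\kappa,\qquad\rho(\{\Re a\ge1,\ |a|\le\kappa\})\asymp\kappa .
\]
\end{proposition}
\begin{proof}
The first lower bound follows from Theorem~\ref{t:MP}. The second follows from $\rho\ge1$ and Proposition~\ref{p:green}, as $G_K(0)=\frac12\log\frac{\kappa+1}{\kappa-1}.$ The third set contains the disc with diameter $[1,\kappa],$ so Theorem~\ref{t:disc} applies.

For the upper bounds, let $\delta=1/\kappa.$ Rescale and rotate the sets, and choose subharmonic functions $f$ as follows, with principal square roots.
\[
\begin{array}{llll}
K & f(t) & f(a)\text{ is at most} & D_a\\ \hline
[\delta,1] & \Re\sqrt{\delta/2-t}-\Re t & -a & 3/\sqrt a\\
\pm[\delta,1] & \Re\sqrt{\delta^2/2-t^2}-\Re (t^2) & -a^2 & 10\\
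\Re a\ge\delta,\ |a|\le1 & \delta/2-\Re t+\Re(t^2)/4 & -|a|^2/4 & 3
\end{array}
\]
In each case, $f(t)\le f(a)+D_a|t-a|$ for $a\in K$ and $|t|\le4.$ To check the first two rows, use
\[
\Re\sqrt{h-s}\le\min\{|h|/\sqrt s,\ \sqrt{|h|}\},\qquad s>0,\ h\in\C,
\]
which follows from $|h|=|\sqrt{h-s}-i\sqrt s|\,|\sqrt{h-s}+i\sqrt s|.$ In the second row, take the first of these bounds when $|t-a|\le|a|$ and the second otherwise.

Also, $f(a)\le-D_a^2|a|^2/100.$ So, on $|t|\le4,$ we have $f^+(t)\le D_a(|t-a|-r_a)^+$ with $r_a=D_a|a|^2/100.$ The value of $J_a$ at this majorant is $|a|^2D_a/r_a=100.$ By \eqref{e:trunc} with $r=2,$ the truncation of $f^+$ has $J_a=O(1).$ Hence $\rho(K)=O(1/f(0)),$ as claimed.
\end{proof}

\section{Estimating Page Change Rates}
\label{s:crawl}
We return to the model of \cite{APT}. The crawler sees IID bits $I_k$ with mean $\Delta/(\Delta+p),$ and forms $g_k=x_k-I_k(x_k+p).$ This fits our setup with
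\[
\theta=\Delta,\qquad A=a=\frac p{\Delta+p},\qquad\E[\xi_k^2|\cF_k]=a(1-a)(x_k+p)^2,\qquad\sigma^2=\Delta p .
\]
The SA and SAM estimators, started from zero, are linear schemes for every choice of their sequences. The Cram\'er--Rao bound for $k$ bits is $V(\Delta)/k,$ where $V(\Delta)=\sigma^2/a^2=\Delta(\Delta+p)^2/p.$

\begin{corollary}
Let $0<\Delta_-<\Delta_+$ and $\kappa=(\Delta_++p)/(\Delta_-+p).$ Taking the infimum over linear schemes that are mean square consistent for every $\Delta\in[\Delta_-,\Delta_+],$
\[
\inf\ \sup_{\Delta\in[\Delta_-,\Delta_+]}\ \limsup_{n\to\infty}\ \frac{\sum_{k\le n}\E(x_k-\Delta)^2}{V(\Delta)\log n}=\rho([1,\kappa]).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{t:upper} gives the upper bound. Conversely, suppose that a scheme achieves a finite value $R.$ By \eqref{e:res},
\[
\Reg_n=a^2\Delta^2\|S_a\one\|^2+\sum_{j<k\le n}(T_a)_{kj}^2\,\E\xi_j^2 .
\]
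Consistency gives $\E\xi_j^2\to\sigma^2.$ Each $\E\xi_j^2$ is positive, because $x_j=0$ when all earlier bits are zero. So $\|S_a\one\|^2$ and $\|T_a\|_F^2$ are $O(\log n)$ for each $a.$

Delete the first $m=\lfloor\sqrt{\log n}\rfloor$ rows and columns of $W.$ The new matrix $T'_a$ is the corresponding submatrix of $T_a.$ Hence $\|T'_a\|_F^2\le(R+o(1))\log n,$ and $\|S'_a\one\|\le\|S_a\one\|+\sqrt m\,\|T_a\|_F=o(\log n).$ Lemmas~\ref{l:schur} and~\ref{l:compact} give $\rho([1,\kappa])\le R.$
\end{proof}

Since $\rho([1,\kappa])\to\infty,$ no stepsize and momentum sequences keep SAM within a fixed factor of the Cram\'er--Rao bound for all $\Delta>0.$ The corollary does not restrict the estimator of \cite{APT} based on the law of large numbers, which is nonlinear and uses the known dependence of $a$ on $\Delta.$

\section{Conclusion and Future Work}
\label{s:end}
For linear stochastic approximation with a normal drift matrix in high dimension, the cost of knowing only a region for the spectrum is exactly $\rho(K).$ Whether momentum helps depends on the shape of that region. On a disc it cannot improve even the constant, while on a Marchenko--Pastur spectrum one extra averaged term is optimal.

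Several questions remain. We have no closed form for $\rho([1,\kappa]).$ Our results are asymptotic, and the block size and additive constant of the lemniscate scheme may be large. We also do not know whether $\rho(K)$ can always be approached by each individual iterate, rather than by the cumulative error. Exact values for general classes of non-normal or nonlinear problems are open as well.

\appendix
\section{Results on Subharmonic Functions}
We record two known results in the special cases used above.

\begin{theorem}[Compactness {\cite[Theorem 4.1.9]{Hormander}}]
\label{t:compact}
A locally uniformly bounded sequence of subharmonic functions on $\C$ has a subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function.
\end{theorem}

\begin{theorem}[Ohsawa--Takegoshi extension from a point \cite{OT}]
\label{t:OT}
There is an absolute constant $C_0$ with the following property. For every subharmonic $\varphi$ on $\C$ with $\varphi(0)>-\infty,$ there is an entire function $f$ such that
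\[
f(0)=e^{\varphi(0)/2},\qquad\int_\C|f(t)|^2e^{-\varphi(t)}(1+|t|^2)^{-2}\,d^2t\le C_0 .
\]
\end{theorem}

\end{document}
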